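\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\one}{{\bf 1}}
\renewcommand{\hat}{\widehat}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf Detection Boundary for Partial Mean Dependence under Unconditional Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The partial mean independence test of Cai, Guo and Zhong bounds only an unconditional moment of the error. We determine how weak a dependence can be detected under such a condition, when the regression function is $s$-H\"older in $p$ covariates. If only the variance is bounded and the covariates are uniform, the smallest uniformly detectable partial Generalized Measure of Correlation (pGMC) has exact order $N^{-3s/(3s+p)}$ for $p/6\le s\le p$. This lies strictly between the estimation rate $N^{-2s/(2s+p)}$, which limits the guarantee for their test, and the classical testing rate $N^{-4s/(4s+p)}$. We find the boundary, up to constants, for every $s>0$ and every moment order $q\ge2$. The classical rate is attainable for all $s$ if and only if $q\ge4$, and for no $s$ if $q<(11+\sqrt{57})/8$. Our test attains the same rate for any known covariate density bounded above and away from zero. The density may be unknown if $s>p/4$, or if $s>p/6$ when $q=2$. We also obtain the optimal length at zero of confidence intervals for the pGMC.
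\end{abstract}

\section{Introduction}

A regression analysis often starts from covariates $Z$ of established relevance and asks whether further covariates $W$ help to explain a response $Y$. The response may be skewed and heavy-tailed, with a variance that changes greatly across the covariate space. Insurance claims and medical costs are familiar examples. With $X=(Z^\top,W^\top)^\top\in\mathbb R^{p}$, the question is to test
\begin{equation}\label{hyp}
H_0:\ \E(Y|X)=\E(Y|Z)\qquad\text{against}\qquad H_1:\ \E(Y|X)\ne \E(Y|Z)
\end{equation}
from $N$ independent observations. Write $m(X)=\E(Y|X)$ and $h(Z)=\E(Y|Z)$. \citet{CGZ} measured the departure from $H_0$ by the partial Generalized Measure of Correlation (pGMC),
\[
r^2=\frac{\E[\{m(X)-h(Z)\}^2]}{\E[\{Y-h(Z)\}^2]},
\]
and proposed a partial mean independence test (pMIT) based on data splitting. Their test asks little of the error. Its null and local limits use only bounds on $\E[\{Y-h(Z)\}^2]$, and its uniform version uses bounds on $\E|Y-h(Z)|^q$ for some $q>2$. No conditional moment has to be bounded. If the regressions are learned with mean squared error $N^{-a}$, the test has power against $r^2\asymp N^{-a'}$ for any chosen $a'<a$. Over an $s$-H\"older ball the best $a$ is $2s/(2s+p)$ \citep{Stone}.

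Faster detection is possible under stronger conditions on the error. For Gaussian signal detection, the squared separation rate is $N^{-4s/(4s+p)}$ \citep{IS}. \citet{GL} obtained this rate for specification tests when $s\ge p/4$ and conditional moments are bounded. \citet{LKSS} attained it for (\ref{hyp}), under bounded conditional moments and further smoothness conditions. \citet{CD} treated null hypotheses defined by quadratic functionals. Gaussian sequence models with known unequal variances were studied by \citet{LLM} and \citet{CMS}, and estimation with heavy tails by \citet{KP} and \citet{LN}. For other tests of (\ref{hyp}), see \citet{WGSC} and \citet{LZ}. To our knowledge, the detection boundary under an unconditional moment bound has not been determined, even when $Z$ is absent.

In this paper we determine it. For uniform covariates and a bounded variance, the boundary for $r^2$ is
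\begin{equation}\label{q2}
N^{-\frac{4s}{6s+p}}\ \text{ if } s\le p/6,\qquad
N^{-\frac{3s}{3s+p}}\ \text{ if } p/6\le s\le p,\qquad
N^{-\frac{2s+p}{2s+2p}}\ \text{ if } s\ge p.
\end{equation}
The result has three consequences. First, on H\"older classes the guarantee for the pMIT can be improved by a power of $N$ without strengthening its moment condition. Second, under that variance condition no test reaches the classical rate, whatever the smoothness. Third, the extension to $q$ moments shows that four moments are necessary and sufficient for the classical rate to hold at every smoothness. Our upper and lower bounds agree up to constants, including at the transitions between regimes.

The exponent $3s/(3s+p)$ comes from a connection with two-sample testing of discrete distributions. There, $K$ categories require of order $K^{2/3}$ observations, because frequent categories hide the coincidences among rare ones \citep{Batu,Valiant,CDVV}. Our main lower bound adapts that construction to regression, with the moment bound fixing the size and frequency of large responses. Our test uses auxiliary samples to locate noisy regions, in the spirit of \citet{DK}. Like the test of \citet{LKSS}, it then correlates fresh responses with a learned direction. A stopping argument of \citet{CZ} lets us combine all resolutions without a logarithmic loss.

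Section 2 gives the boundary and the test. Section 3 treats confidence intervals for the pGMC, and Section 4 the case without $Z$. Section 5 concludes. All proofs are in the supplementary materials that follow it.

\section{Partial Mean Independence Test under Moment Conditions}

\subsection{Detection boundary}

Let $Z$ and $W$ have dimensions $p_1\ge0$ and $p_2\ge1$, with $p=p_1+p_2$. Fix $s>0$, $q\ge2$, $L>0$, $C_X\ge1$ and $C_Y>1$, and put $k=\lceil s\rceil-1$. We work under the following conditions.
\begin{itemize}
\item[(A1)] $X$ has a density $f$ on $[0,1]^p$ with $C_X^{-1}\le f\le C_X$.
\item[(A2)] The partial derivatives of $m$ of orders $0,\dots,k$ are bounded by $L$, and those of order $k$ are $(s-k)$-H\"older with constant $L$.
\item[(A3)] $\E[\{Y-h(Z)\}^2]\ge1$ and $\E|Y-h(Z)|^q\le C_Y$.
\end{itemize}
For $q=2$, (A3) is the moment condition in Theorem 2.1 of \citet{CGZ}, after rescaling $Y$.

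Let $\cP$ be the set of laws satisfying (A1)--(A3). Let $\cP_f$ be the subset with a given density $f$, and $\cP_{\rm u}$ the subset with uniform $X$. For $\cP'\subseteq\cP$ define
\[
\mathcal R_N(\rho,\cP')=\inf_\phi\Big\{\sup_{P\in\cP':\,r^2=0}\E_P\phi+\sup_{P\in\cP':\,r^2\ge\rho}\E_P(1-\phi)\Big\},
\]
where $\phi$ ranges over all randomized tests based on $N$ observations. With $q'=q/(q-1)$, set $\lambda=\min(\lambda_1,\lambda_2,\lambda_3)$, where
\begin{equation}\label{lam}
\lambda_1=\frac{4s}{4s+p},\qquad
\lambda_2=\frac{q(2s+p)}{q(2s+p)+2p},\qquad
\lambda_3=\max\Big\{\frac{6s}{3q's+2p},\frac{4s}{3q's+p}\Big\}.
\end{equation}

\begin{theorem}\label{main}
For every $\alpha\in(0,1)$ there are positive constants $c,C,N_0$, depending only on $\alpha$, the dimensions and the constants in (A1)--(A3), such that the following hold for $N\ge N_0$.
\begin{itemize}
\item[(a)] $\mathcal R_N(cN^{-\lambda},\cP_{\rm u})\ge1-\alpha$.
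\item[(b)] $\mathcal R_N(CN^{-\lambda},\cP_f)\le\alpha$ for every density $f$ satisfying (A1).
\item[(c)] $\mathcal R_N(CN^{-\lambda},\cP)\le\alpha$, provided that
\begin{equation}\label{des}
s>p/\max(4,3q').
\end{equation}
\end{itemize}
\end{theorem}

Thus $N^{-\lambda}$ is the detection boundary for uniform covariates. Under (\ref{des}), it is also the boundary when the density is unknown. For $q=2$, condition (\ref{des}) reads $s>p/6$.

Each exponent in (\ref{lam}) reflects a different obstacle. The first is the classical one, a weak signal spread over many cells. The second is a single bump placed where the variance is large. The third combines skewness with heteroscedasticity.

\begin{remark}\rm
The third obstacle can be seen informally for $q=2$ and $s\ge p/6$. Take $K=a^{-p/s}$ cells with means $\pm a$. Let these means be produced by responses of size $1/a$ that occur with probability $a^2$, all other responses being zero. The evidence against $H_0$ consists of about $(Na^2)^2/K$ pairs of nonzero responses that share a cell and agree in sign.

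Now spend a similar amount of variance on a few decoy cells, each holding about one response $\pm1/a$ with a random sign. The decoys produce about $Na^2$ uninformative pairs. They conceal the evidence if $(Na^2)^2/K\lesssim(Na^2)^{1/2}$, that is, if $a^2\lesssim N^{-3s/(3s+p)}$. A bound on the conditional variance would exclude the decoys, but (A3) allows them.
\end{remark}

\begin{corollary}\label{cor}
The exponent $\lambda$ has the following properties.
\begin{itemize}
\item[1.] It always exceeds $2s/(2s+p)$.
\item[2.] For $q=2$, the rate $N^{-\lambda}$ is (\ref{q2}).
\item[3.] For $q\ge4$, it equals $4s/(4s+p)$.
\item[4.] For $2\le q<4$, it equals $4s/(4s+p)$ if and only if
\[
\frac{2(4-q)}q\le\frac ps\le\frac{6(q-2)}{q-1}.
\]
This interval is empty exactly when $q<(11+\sqrt{57})/8\approx2.319$.
\end{itemize}
\end{corollary}

\subsection{Test statistic and its error bound}

If $q>4$, we run the test with $q=4$, which changes neither $\lambda$ nor (\ref{des}). So let $2\le q\le4$. The statistic estimates
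\[
\Delta=\int\Big\{m(z,w)-\int m(z,w')\,dw'\Big\}^2dz\,dw.
\]
The numerator of $r^2$ and $\Delta$ are squared distances from $m$ to the functions of $z$, in equivalent norms. Hence
\begin{equation}\label{equiv}
\Delta/(C_XC_Y)\le r^2\le C_X\Delta.
\end{equation}

We expand $m$ in a piecewise polynomial basis \citep{Alpert}. Let $V_j^Z$ consist of the functions of $z$ that are polynomials of degree at most $k$ in each coordinate on every dyadic cube of side $2^{-j}$. Define $V_j^W$ likewise. For $j\ge1$ put $D_j^Z=V_{j+1}^Z\ominus V_j^Z$ and $D_j^W=V_{j+1}^W\ominus V_j^W$, and let $D_0^W=V_1^W\ominus\{\text{constants}\}$. The orthogonal complement of the functions of $z$ in $L^2([0,1]^p)$ is the orthogonal sum of
\[
V_{j+1}^Z\otimes D_j^W\quad(d=0,\ j\ge0)\qquad\text{and}\qquad D_j^Z\otimes D_{j-d}^W\quad(1\le d\le j).
\]
We call $d$ the \emph{chain} and $j$ the \emph{level}. When $p_1=0$, only chain $0$ occurs.

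Level $j$ of chain $d$ splits over $K_j=2^{jp-dp_2}$ dyadic boxes $Q$, of side $2^{-j}$ in $z$ and $2^{-(j-d)}$ in $w$. Within a chain these partitions are nested. We obtain an orthonormal basis in which each function $\psi$ is attached to, and supported on, one box $Q$, with boundedly many functions per box. Moreover,
\begin{equation}\label{basis}
\|\psi\|_\infty\le CK_j^{1/2},\qquad \Big|\int m\psi\Big|\le C2^{-js}K_j^{-1/2}.
\end{equation}
The second bound is trivial for $j=0$. For $j\ge1$ it follows from Taylor's theorem, since $\psi$ annihilates polynomials of degree $k$ on a cube of side $2^{-j}$, in $w$ if $d=0$ and in $z$ if $d\ge1$.

Let $n=N/8$ and $\delta_d=C_1(d+1)^{-2}n^{-\lambda}$, where $C_1\ge1$ is a large constant. Level $j$ of chain $d$ is \emph{active} if $2^{-2js}\ge\delta_d$. An active level is \emph{coarse} if $K_j\le(n\delta_d)^{q/2}$ and \emph{fine} otherwise. Boxes and basis functions inherit these names. Suppressing $d$ in the notation, put
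\[
\tau_j=2^{-2js}/\delta_d,\qquad B_j=(n\tau_j/K_j)^{1/q},\qquad H_j=(2^{-js}/\delta_d)^{1/(q-1)}.
\]
The next lemma removes the effect of the covariate density.

\begin{lemma}\label{weights}
Assume (A1)--(A3), and that $f$ is known or (\ref{des}) holds. For a sample of ${\rm Poisson}(n)$ size with $n$ large, there are weights $\omega_i$, computed from its covariates, such that $|\omega_i|\le C$ and $\hat I(\phi)=n^{-1}\sum_i\omega_i\phi(X_i,Y_i)$ satisfies
\begin{equation}\label{var}
\Var\{\hat I(\phi)\}\le Cn^{-1}\E\phi^2(X,Y)
\end{equation}
for every square integrable $\phi$. For active $\psi$, the numbers $\theta_\psi=\E\hat I(y\psi)$ satisfy
\begin{equation}\label{theta}
|\theta_\psi|\le C2^{-js}K_j^{-1/2},\qquad
\sum_{\psi\ {\rm active}}\Big(\theta_\psi-\int m\psi\Big)^2\le Cn^{-\lambda}.
\end{equation}
\end{lemma}

\medskip
\noindent\textbf{Algorithm 1.} The screened statistic, with a tuning constant $\kappa\ge1$.
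\begin{description}
\item[Step 1.] Split off disjoint samples $\D_1,\dots,\D_4$ whose sizes are independent ${\rm Poisson}(n)$ variables. Let $\hat I_1,\dots,\hat I_4$ be their weighted sums. If the sizes total more than $N$, return $T=0$.
\item[Step 2.] For $l=3,4$, say that $\D_l$ \emph{accepts} a fine box $Q$ of level $j$ if
\begin{itemize}
\item[(i)] $\sum_{i\in\D_l:\,X_i\in Q'}|Y_i|^q\le B_{j'}^q$ for every fine box $Q'\supseteq Q$ of the same chain, where $j'$ is the level of $Q'$; and
\item[(ii)] $|\hat I_l(y\psi)|\le\kappa\tau_j^{1/q}n^{-1/2}$ for every $\psi$ attached to $Q$.
\end{itemize}
Put $\chi_Q=1$ if $Q$ is coarse or both samples accept it, and $\chi_Q=0$ otherwise.
\item[Step 3.] Put $\tilde\theta_\psi=\hat I_2(y\psi)$ for coarse $\psi$, and $\tilde\theta_\psi=\hat I_2(y\psi\one\{|y|\le B_j\vee H_j\})$ for fine $\psi$.
\item[Step 4.] Return $T=\sum_{\psi\ {\rm active}}\chi_Q\,\tilde\theta_\psi\,\hat I_1(y\psi)$, where $Q$ is the box of $\psi$.
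\end{description}

Screening removes regions whose large variance shows in the data. Truncation handles large responses that are too rare to be seen by screening. Only one factor of each product is truncated, so the truncation bias is always multiplied by $\theta_\psi$.

\begin{proposition}\label{prop}
Assume (A1)--(A3), and that $f$ is known or (\ref{des}) holds. For every $\varepsilon>0$ there are constants $\kappa$ and $C_\varepsilon$ such that, uniformly over the model and for large $N$,
\[
\E|T-\Delta|\le\varepsilon\Delta+C_\varepsilon N^{-\lambda}.
\]
\end{proposition}

The test in Theorem \ref{main} takes $\varepsilon=\alpha/4$ and rejects when $T>t_N:=2C_\varepsilon N^{-\lambda}/\alpha$.

\section{Confidence Interval for the pGMC}

The confidence interval of \citet{CGZ} is derived for $r^2\ne0$ and a finite fourth moment. The preceding results show how short an interval can be at $r^2=0$, for any $q\ge2$. Call an interval \emph{honest} over $\cP'$ if it covers $r^2$ with probability at least $1-\alpha$ under every $P\in\cP'$.

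\begin{theorem}\label{ci}
Let $\alpha\in(0,1/3)$. Let $\cP'=\cP_{\rm u}$, or let $\cP'=\cP$ and assume (\ref{des}). For large $N$, the interval $[0,\,2C_X\{\max(T,0)+t_N\}]$ is honest over $\cP'$ and has expected length at most $C(r^2+N^{-\lambda})$. Every honest interval $\mathcal I$ satisfies
\[
\sup_{P\in\cP':\,r^2=0}\E_P\,{\rm length}(\mathcal I)\ge cN^{-\lambda}.
\]
\end{theorem}

For example, with a bounded variance and uniform covariates, length $O(N^{-1/2})$ at zero is possible if and only if $s\ge p/3$. With four moments the threshold is $s\ge p/4$.

\section{Special Case: Conditional Mean Independence Test}

When $p_1=0$, the null hypothesis becomes $\E(Y|X)=\E(Y)$, and $r^2=\Var\{m(X)\}/\Var(Y)$. Theorems \ref{main} and \ref{ci} include this case. The exponent depends on the dimensions only through $p$, so the loss relative to the classical rate is already present when there is no nuisance function to estimate.

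Table \ref{tab} evaluates (\ref{lam}) in a few cases. For a Lipschitz function of one covariate, a bounded variance gives the boundary $N^{-3/4}$, whereas the classical rate is $N^{-4/5}$.

\begin{table}[ht]
\centering
\caption{The estimation exponent and the detection exponent $\lambda$.}\label{tab}
\medskip
\begin{tabular}{ccccc}
\toprule
$(s,p)$ & $2s/(2s+p)$ & $q=2$ & $q=3$ & $q\ge4$\\
\midrule
$(2,1)$ & $4/5$ & $5/6$ & $15/17$ & $8/9$\\
$(1,1)$ & $2/3$ & $3/4$ & $4/5$ & $4/5$\\
$(1,2)$ & $1/2$ & $3/5$ & $2/3$ & $2/3$\\
$(1,4)$ & $1/3$ & $3/7$ & $12/25$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We have found the detection boundary for partial mean dependence on H\"older classes when only an unconditional moment of the error is bounded. With a bounded variance, the boundary is polynomially smaller than the estimation rate and polynomially larger than the classical testing rate. The lower bounds are minimax statements, and their error laws vary with $N$. The test uses the constants of the model and has a conservative critical value. We have not treated adaptation to $s$ and $q$, or unknown densities when (\ref{des}) fails.

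\appendix
\section*{Supplementary Materials}

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $N$, on the law $P$, or on the chain, level or box.

\section{Proof of Theorem \ref{main}(a)}

We prove the lower bound separately for $\lambda_1$, $\lambda_2$ and $\lambda_3$. Each time we construct a null prior and an alternative prior whose mixtures have arbitrarily small $\chi^2$ divergence. We may use a sample of ${\rm Poisson}(2N)$ size, since it has at least $N$ points with probability tending to one.

\paragraph{A family of laws.}
Let $X$ be uniform. Choose $c_0\in(0,1)$ so small that $y_0=(1-c_0^p)^{-1/2}$ satisfies $(1-c_0^p)y_0^q<C_Y$. Outside $[0,c_0]^p$, let $Y=\pm y_0$ with equal probabilities. Place $M$ disjoint cubes of side $b$ in $[0,c_0]^p$, and let $Y=0$ on the rest of $[0,c_0]^p$.

Fix a nonzero $\varphi\in C_c^\infty((0,1)^p)$ with $|\varphi|\le1$ and $\int\varphi(z,w)\,dw=0$ for all $z$. Let $\varphi_Q$ be its copy on the cube $Q$, with the same supremum. Give each cube a type $(t,e)\in[0,1]\times[-1,1]$, and for $x\in Q$ set
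\[
\Pr(Y=\pm c_1H\mid X=x)=\tfrac t2\{1\pm e\varphi_Q(x)\},\qquad \Pr(Y=0\mid X=x)=1-t.
\]
Then $m=c_1Hte\varphi_Q$ on $Q$, and $h=0$. Suppose that
\begin{equation}\label{adm}
Ht_Q|e_Q|\in\{0,b^s\}\ \text{ for all }Q,\qquad b^pH^q\sum_Qt_Q\le3.
\end{equation}
For a small constant $c_1$, the law then belongs to $\cP_{\rm u}$. If $M'$ cubes have $m\not\equiv0$, then $r^2\ge cM'b^{2s+p}$. If none has, then $r^2=0$.

The observations in different cubes form independent Poisson processes, each with mean size $\nu=2Nb^p$. For Poisson laws with intensities $\mu$ and $\mu'$ dominated by $\mu''$, we use the standard identity
\begin{equation}\label{poi}
\int\frac{dP_\mu\,dP_{\mu'}}{dP_{\mu''}}=\exp\int\frac{(\mu-\mu'')(\mu'-\mu'')}{\mu''}.
\end{equation}

\paragraph{The exponents $\lambda_1$ and $\lambda_2$.}
Let $t=1$ in every cube. Take $e=0$ under the null, and $e=\pm b^s/H$ with independent fair signs under the alternative. By (\ref{poi}),
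\[
1+\chi^2=\cosh^M(\nu e^2\|\varphi\|_2^2)\le\exp(2MN^2b^{2p+4s}H^{-4}).
\]
First take $M=\lfloor c_0/b\rfloor^p$, $H=1$ and $b=c_2N^{-2/(4s+p)}$. Next take $M=1$, $H=b^{-p/q}$ and $b=c_2N^{-1/(2s+p+2p/q)}$. In both cases (\ref{adm}) holds, and $\chi^2$ is arbitrarily small for small $c_2$. The alternatives have $r^2\ge cN^{-\lambda_1}$ and $r^2\ge cN^{-\lambda_2}$, respectively.

\paragraph{The exponent $\lambda_3$.}
Take $b=c_2N^{-\lambda_3/(2s)}$, $M=\lfloor c_0/b\rfloor^p$ and $H=b^{-s/(q-1)}$. Put
\[
t_0=H^{-q}=b^{q's},\qquad t_1=\tfrac12\min(1,1/\nu),\qquad n_i=\nu t_i\ \ (i=0,1),\qquad \varpi=t_0/t_1.
\]
By the definition of $\lambda_3$, the quantity
\[
J:=Mn_0^3/n_1=2Mt_0^3\max(\nu^2,\nu^3)\asymp\max\big(N^2b^{p+3q's},\,N^3b^{2p+3q's}\big)
\]
stays between positive constants, and the upper constant tends to zero with $c_2$. Since $M\to\infty$ and $n_1\le1/2$, it follows that
\[
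n_0\to0,\qquad \varpi=2\max(t_0,n_0)\to0,\qquad M\varpi=J/n_0^2\to\infty.
\]

Under both priors, each cube is independently a decoy, of type $(t_1,0)$, with probability $\varpi$. The other cubes have type $(t_0,0)$ under the null, and type $(t_0,\pm1)$ with independent fair signs under the alternative. With probability tending to one there are at most $2M\varpi\le M/2$ decoys. On that event (\ref{adm}) holds, and the alternative has $r^2\ge cb^{2s}\ge cN^{-\lambda_3}$. Conditioning the priors on this event changes the mixtures by $o(1)$ in total variation.

For one cube, let $A_0$, $A_\pm$ and $D$ be the laws of the data for the types $(t_0,0)$, $(t_0,\pm1)$ and $(t_1,0)$. Put $A_1=(A_++A_-)/2$. The two mixtures for this cube are $(1-\varpi)A_i+\varpi D$, $i=0,1$. Their $\chi^2$ divergence is at most
\[
\frac1\varpi\int\frac{(dA_1-dA_0)^2}{dD}=\frac{\exp(J_0)}\varpi(\cosh J_1-1),
\]
where
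\[
J_0=(n_1-n_0)^2\Big(\frac1{n_1}+\frac1{\nu-n_1}\Big)\le2n_1\le1,\qquad
J_1=\frac{n_0^2}{n_1}\|\varphi\|_2^2\le1.
\]
The equality follows from (\ref{poi}). The cross terms vanish because the intensities of $A_0$ and $D$ are even in $y$, while the perturbation defining $A_\pm$ is odd.

As $\cosh J_1-1\le J_1^2$, the divergence for one cube is at most $3n_0^3/n_1$. For all cubes together it is at most $\exp(3J)-1$, which is arbitrarily small for small $c_2$. \qed

\section{Proof of Lemma \ref{weights}}

If $f$ is known, take $\omega_i=1/f(X_i)$. Then $\theta_\psi=\int m\psi$, and the claims follow from (\ref{basis}) and the variance formula for Poisson sums.

Now assume (\ref{des}). If $p<4s$ then $\lambda_1<2s/p$, and if $p<3q's$ then $\lambda_3<2s/p$. So we can choose $\zeta$ with $\lambda/(2s)<\zeta<1/p$. Partition $[0,1]^p$ into dyadic cubes $R$ of side $b\asymp n^{-\zeta}$. The number $\nu=nb^p$ grows as a power of $n$.

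An active level has $d\le j$, so $2^{-2js}\ge(j+1)^{-2}n^{-\lambda}$. Hence there are $O(\log^2n)$ active pairs $(d,j)$, and all have $2^{-j-1}\ge b$ for large $n$. Every active $\psi$ is therefore a polynomial on each $R$.

Fix $R$. Let $\xi$ be a vector listing a basis of the polynomials of degree at most $2k$ in each coordinate, orthonormal for the uniform law on $R$, with $\xi_1=1$. Put
\[
\hat\Sigma=\nu^{-1}\sum_{X_i\in R}\xi(X_i)\xi(X_i)^\top,\qquad \Sigma=\E\hat\Sigma\succeq I/C_X.
\]
Call $R$ good if $\hat\Sigma\succeq I/(2C_X)$. By Bernstein's inequality for Poisson sums, this fails with probability at most $C\exp(-c\nu)$. Let $\hat g$ be the first column of $\hat\Sigma^{-1}$ if $R$ is good, and zero otherwise. Set $\omega_i=\hat g^\top\xi(X_i)$ for $X_i\in R$. These weights are bounded. On a good cube, $\hat I(\xi\one_R)=|R|\hat\Sigma\hat g=\int_R\xi$, so the polynomials are integrated exactly.

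Let $g$ be the first column of $\Sigma^{-1}$. Since $\E\|\hat\Sigma-\Sigma\|^2\le C/\nu$, we have $\E|\hat g-g|^2\le C/\nu$. The contribution of $R$ to $\hat I(\phi)$ is $\hat g^\top S$, where $S=n^{-1}\sum_{X_i\in R}\xi(X_i)\phi(X_i,Y_i)$. We have
\[
\E|S-\E S|^2\le Cn^{-1}\E(\phi^2\one_R),\qquad |\E S|^2\le C|R|\,\E(\phi^2\one_R).
\]
Thus $\E(\hat g^\top S-g^\top\E S)^2\le Cn^{-1}\E(\phi^2\one_R)$. Summing over the independent cubes proves (\ref{var}).

The weights depend only on covariates, so $\theta_\psi=\E\hat I(m\psi)$. On each $R$, the function $m$ is within $Cb^s$ of a Taylor polynomial of degree $k$. The product of this polynomial with $\psi$ is integrated exactly when $R$ is good. Therefore
\[
\Big|\theta_\psi-\int m\psi\Big|\le C\{b^s+\exp(-c\nu)\}K_j^{-1/2}\le Cb^sK_j^{-1/2}.
\]
This gives (\ref{theta}), because $b\le2^{-j}$ and $b^{2s}\log^2n\le Cn^{-\lambda}$. \qed

\section{Proof of Proposition \ref{prop}}

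The sizes in Step 1 of the algorithm total more than $N$ with probability at most $\exp(-cN)$, and $\Delta\le C$. We may therefore treat $\D_1,\dots,\D_4$ as independent Poisson samples.

Fix a chain $d$ that has an active level, and write $\delta=\delta_d\le1$ and $a_j=2^{-js}$. Until the last step, all sums are over the active part of this chain. Put
\[
\Theta=\sum_\psi\theta_\psi^2,\qquad F=\sum_\psi\chi_Q\tilde\theta_\psi\psi,\qquad T_d=\hat I_1(yF).
\]
We shall prove
\begin{equation}\label{goal}
\E|T_d-\Theta|\le C\kappa^{-2}\Theta+C_\kappa\sqrt{\delta(\Theta+\delta)}.
\end{equation}

Let $v(x)=f(x)\E(Y^2|X=x)$ and $u(x)=f(x)\E(|Y|^q|X=x)$. Since $|h|\le L$, we have $\int u\le C$, and also $v^{q/2}\le Cu$. Write $v_Q$ and $u_Q$ for the averages over $Q$, so that $v_Q\le Cu_Q^{2/q}$. Let $Q_j(x)$ be the box of level $j$ containing $x$, and $v_j(x)=v_{Q_j(x)}$. For a possibly random function $G$, put $\|G\|_v^2=\int v\,\E G^2$.

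We also use the following bound. For a Poisson sample and a function $\phi\ge0$ vanishing outside a set $A$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{ps}
\E\Big\{\sum_i\phi(X_i,Y_i)\Big\}^2=n\E\phi^2+(n\E\phi)^2\le\{1+nP(A)\}\,n\E\phi^2.
\end{equation}

\paragraph{Step 1. Inequalities for the tuning parameters.}
Put
\[
K_c=(n\delta)^{q/2},\quad K_*=2^{-dp_2}\delta^{-p/(2s)},\quad \tau(K)=(K_*/K)^{2s/p},\quad \beta=\frac{4-q}{2q-2}\in[0,1].
\]
Then $\tau_j=\tau(K_j)$ and $H_j^{4-q}=(\tau_j/\delta)^\beta$. The fine levels are those with $K_c<K_j\le K_*$. Note that $2+\beta=3q'/2$ and $(1-2/q)(2+\beta)=1-\beta$. We claim that
\begin{equation}\label{ends}
K_*\le n^2\delta^2,\qquad \tau(K_c)\le K_c,\qquad K_*\min(1,K_*/n)\le n^2\delta^{2+\beta}.
\end{equation}
With $d=0$ and $\delta=n^{-\lambda}$, these say exactly that $\lambda\le\lambda_1$, $\lambda\le\lambda_2$ and $\lambda\le\lambda_3$. In the third, fix a branch of the minimum for which it holds. Passing to general $d$ and $\delta=\delta_d$ multiplies each ratio of left side to right side by $2^{-cd}\{(d+1)^2/C_1\}^{c'}$, for some $c,c'>0$. For large $C_1$ these factors are at most one for all $d$. This proves (\ref{ends}).

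If $q=4$, then $K_*\le K_c$ and there are no fine levels. So $q<4$ whenever fine levels are discussed below. Also,
\begin{equation}\label{rough}
K_*>n\quad\text{implies}\quad p>4s,
\end{equation}
since for $p\le4s$ we can multiply $K_*\le\delta^{-2}$ by the first inequality in (\ref{ends}).

At every fine level,
\begin{equation}\label{lev}
\tau_j\le K_c,\qquad K_j\tau_j^{4/q-1}\le n^2\delta^2,\qquad K_j\min(1,K_j/n)H_j^{4-q}\le n^2\delta^2.
\end{equation}
The first inequality holds because $\tau$ decreases. The left side of the second is a power function of $K_j$, and by (\ref{ends}) the bound holds at both $K_c$ and $K_*$.

The third holds at $K_*$. If $K_*>n$, its left side increases with $K_j$ by (\ref{rough}), and we are done. If $K_*\le n$, its left side is a power function, so it remains to check $K_c$. There $\delta=K_c^{2/q}/n$, and the ratio of the two sides is at most
\[
K_c^{2-4/q}n^{-1}(nK_c^{1-2/q})^\beta=(K_c/n)^{1-\beta}\le1.
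\]

Finally, $n\delta\tau_j^{1-2/q}\le K_c\le K_j$ at fine levels. With (\ref{theta}) this yields
\begin{equation}\label{small}
\theta_\psi^2\le C\delta\tau_j/K_j\le C\tau_j^{2/q}/n\qquad\text{for fine }\psi.
\end{equation}

\paragraph{Step 2. An envelope for the signal.}
Let $G_j=\sum_{\psi\text{ of level }j}|\theta_\psi|K_j^{1/2}\one_Q$ and $G=\sum_jG_j$. We have $\|G_j\|_2\le C\Theta^{1/2}$ and $\|G_j\|_\infty\le C\min\{(K_j\Theta)^{1/2},a_j\}$. Since $\|v\|_{q/2}\le C$, H\"older's inequality gives
\[
\|G_j\|_v\le C\|G_j\|_2^{1-2/q}\|G_j\|_\infty^{2/q}
\le C\min\big\{K_j^{1/q}\Theta^{1/2},\ \Theta^{1/2-1/q}a_j^{2/q}\big\}.
\]
Use the first bound at coarse levels. Use the second at fine levels, where $a_j^2\le\delta K_c$. Both sums are geometric and $K_c^{1/q}=(n\delta)^{1/2}$, so
\begin{equation}\label{env}
\|G\|_v^2\le Cn\delta(\Theta+\delta).
\end{equation}

\paragraph{Step 3. The conditional mean.}
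Let $T'=\E(T_d|\D_2,\D_3,\D_4)=\sum\chi_Q\theta_\psi\tilde\theta_\psi$. Then
\[
T'-\Theta=\sum\chi_Q\theta_\psi(\tilde\theta_\psi-\E\tilde\theta_\psi)+\sum\chi_Q\theta_\psi(\E\tilde\theta_\psi-\theta_\psi)-\sum(1-\chi_Q)\theta_\psi^2.
\]
Given $\D_3$ and $\D_4$, the first sum is a centred $\hat I_2(\phi)$ with $|\phi|\le C|y|G(x)$. By (\ref{var}) and (\ref{env}), its second moment is at most $C\delta(\Theta+\delta)$.

The weights are bounded, so the second sum has absolute value at most
\[
C\sum_{j}a_j\E\big[|Y|\one\{|Y|>H_j\}\big]
=C\,\E\Big[|Y|\sum_ja_j\one\{a_j<\delta|Y|^{q-1}\}\Big]\le C\delta\,\E|Y|^q\le C\delta.
\]

Consider the third sum. By (\ref{theta}), the total of $\theta_\psi^2$ over a box $Q$ of level $j$ and all its sub-boxes is at most $Ca_j^2|Q|=C\delta\tau_j|Q|$. A box that fails (i) in $\D_l$ lies in a maximal fine box $Q'$ with
\[
\tau_{j'}|Q'|<n^{-1}\sum_{i\in\D_l:\,X_i\in Q'}|Y_i|^q.
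\]
These maximal boxes are disjoint. The boxes failing (i) therefore contribute at most $C\delta n^{-1}\sum_{i\in\D_l}|Y_i|^q$, whose mean is at most $C\delta$. By the same argument, the fine boxes with $u_Q>\tau_j$ contribute at most $C\delta\int u\le C\delta$.

If $u_Q\le\tau_j$, then (\ref{var}) and (\ref{small}) give $\E\{\hat I_l(y\psi)^2\}\le C\tau_j^{2/q}/n$. So (ii) fails with probability at most $C\kappa^{-2}$. Altogether, with $C$ independent of $\kappa$,
\begin{equation}\label{mean}
\E|T'-\Theta|\le C\kappa^{-2}\Theta+C\sqrt{\delta(\Theta+\delta)}.
\end{equation}

By (\ref{var}), $\E(T_d-T')^2\le Cn^{-1}\|F\|_v^2$. To obtain (\ref{goal}), it remains to show
\begin{equation}\label{noise}
\|F\|_v^2\le Cn\delta(\Theta+\delta),
\end{equation}
where constants may now depend on $\kappa$. Write $F=F_0+F_1+F_2$. Here $F_0$ collects the coarse levels. At fine levels, $F_1$ collects the responses with $|y|\le B_j$, and $F_2$ those with $B_j<|y|\le H_j$.

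\paragraph{Step 4. Coarse levels.}
By Minkowski's inequality and (\ref{var}),
\[
\{\E F_0(x)^2\}^{1/2}\le CG(x)+Cn^{-1/2}\sum_{j\ {\rm coarse}}\{K_jv_j(x)\}^{1/2}.
\]
Since $4/q\ge1$, summing over the boxes of level $j$ gives
\[
\int vK_jv_j=\sum_Qv_Q^2\le C\Big(\sum_Qu_Q\Big)^{4/q}\le CK_j^{4/q}.
\]
Thus $\|F_0\|_v\le C\|G\|_v+Cn^{-1/2}K_c^{2/q}=C\|G\|_v+Cn^{1/2}\delta$, as required.

\paragraph{Step 5. Small responses at fine levels.}
Let $\pi_Q$ be the probability that one sample accepts $Q$, so that $\E\chi_Q=\pi_Q^2$. Put
\[
U_Q=n\E\big[\min(1,|Y|^q/B_j^q)\one_Q(X)\big],\qquad
v_Q^-=K_j\E\big[Y^2\one_Q(X)\one\{|Y|\le B_j\}\big].
\]
Acceptance forces $\sum_{X_i\in Q}\min(1,|Y_i|^q/B_j^q)\le1$. The Laplace transform of this Poisson sum, together with $1-\exp(-t)\ge t/2$ on $[0,1]$, gives $\pi_Q\le\exp(1-U_Q/2)$. H\"older's inequality gives $v_Q^-\le C(\tau_jU_Q)^{2/q}$. Hence
\begin{equation}\label{acc}
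\pi_Q(1+U_Q)\le C,\qquad \pi_Qv_Q^-\le C\min(v_Q,\tau_j^{2/q}).
\end{equation}

Let $S=\hat I(y\psi\one\{|y|\le B_j\})$ for a generic sample. We bound $\pi_Q^2\E S^2$ in two ways. First, $S=\hat I(y\psi)-\hat I(y\psi\one\{|y|>B_j\})$, so (\ref{var}) and (\ref{ps}) give
\[
\E S^2\le C\theta_\psi^2+C(1+U_Q)v_Q/n.
\]
Second, if this sample accepts $Q$, then $S=\hat I(y\psi)$ and $S^2\le\kappa^2\tau_j^{2/q}/n$. Taking the expectation of $(\E S)^2\le2S^2+2(S-\E S)^2$ on that event shows that $\pi_Q(\E S)^2\le2\kappa^2\tau_j^{2/q}/n+2\Var S$. Therefore
\[
\pi_Q^2\E S^2\le2\kappa^2\tau_j^{2/q}/n+3\pi_Q\Var S\le C\tau_j^{2/q}/n,
\]
by (\ref{var}) and (\ref{acc}). The two bounds together give
\[
\pi_Q^2\E S^2\le C\theta_\psi^2+Cn^{-1}\min(v_Q,\tau_j^{2/q}).
\]
Since $\chi_Q$ is independent of $\D_2$, Minkowski's inequality yields
\[
\{\E F_1(x)^2\}^{1/2}\le CG(x)+Cn^{-1/2}\Xi(x),\qquad
\Xi=\sum_{j\ {\rm fine}}\big\{K_j\min(v_j,\tau_j^{2/q})\big\}^{1/2}.
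\]
So $F_1$ obeys the bound in (\ref{noise}) once we show
\begin{equation}\label{xi}
\int v\,\Xi^2\le Cn^2\delta^2.
\end{equation}

Suppose $2<q<4$. Put $A_j=\tau_j^{2/q}$ and $v^*=\max_jv_j$. By the second inequality in (\ref{lev}),
\[
\Xi\le n\delta\sum_jA_j^{q/4-1}\min(v^*,A_j)^{1/2}\le Cn\delta\,(v^*)^{q/4-1/2},
\]
because the terms decay geometrically on both sides of $A_j=v^*$. The $v_j$ form a martingale, so Doob's inequality gives $\|v^*\|_{q/2}\le C\|v\|_{q/2}\le C$. Now (\ref{xi}) follows from H\"older's inequality.

Suppose $q=2$. Then $H_j^2=\tau_j/\delta$, and the third inequality in (\ref{lev}) gives
\[
\Xi\le\sum_{j\ {\rm fine}}(K_j\tau_j)^{1/2}\le n\delta\sum_{j\ {\rm fine}}\max(\delta,n\delta/K_j)^{1/2}\le Cn\delta.
\]
Here we used $K_j>n\delta$ and the fact that there are at most $C\{1+\log(1/\delta)\}$ active levels. Again (\ref{xi}) follows.

\paragraph{Step 6. Large responses at fine levels.}
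All levels in this step are fine. Fix $x$ and let $\mathcal E_j=Q_j(x)\times\{y:|y|>B_j\}$. Define
\[
\Gamma=nP\Big(\bigcup\{\mathcal E_j:\ \D_3\text{ accepts }Q_j(x)\}\Big).
\]
By (i), if $\D_3$ accepts $Q_j(x)$ then it has no point in $\bigcup_{i\le j}\mathcal E_i$. These unions are deterministic and increasing. If $\Gamma>t$, the first of them with $nP$-measure above $t$ contains no point of $\D_3$. Consequently $\Pr(\Gamma>t)\le\exp(-t)$.

We have $|F_2(x)|\le Cn^{-1}\sum_{i\in\D_2}\phi(X_i,Y_i)$, where
\[
\phi=\sum_j\chi_{Q_j(x)}K_j|y|\,\one_{\mathcal E_j}\one\{|y|\le H_j\}.
\]
The set $\{\phi\ne0\}$ has $nP$-measure at most $\Gamma$. Since the $K_j$ are distinct powers of two, $\phi^2$ is at most four times the sum of the squared terms. Apply (\ref{ps}) given $\D_3$ and $\D_4$. Then use $\E\{(1+\Gamma)\chi_Q\}\le C(\E\chi_Q)^{1/2}=C\pi_Q$, and integrate against $v$. The result is
\begin{equation}\label{f2}
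\|F_2\|_v^2\le\frac Cn\sum_{Q\ {\rm fine}}\pi_Qv_Qv_Q^\circ,\qquad
v_Q^\circ=K_j\E\big[Y^2\one_Q(X)\one\{B_j<|Y|\le H_j\}\big].
\end{equation}

Split $v_Q=v_Q^-+v_Q^+$. By (\ref{acc}) and (\ref{xi}),
\[
\sum_Q\pi_Qv_Q^-v_Q^\circ\le C\sum_Qv_Q\min(v_Q,\tau_j^{2/q})\le C\int v\,\Xi^2\le Cn^2\delta^2.
\]
The product $v_Q^+v_Q^\circ$ is an integral of $y_1^2y_2^2$ over pairs whose smaller absolute value lies in $(B_j,H_j]$. Since $q\ge2$,
\[
y_1^2y_2^2\le\max(|y_1|,|y_2|)^q\min(|y_1|,|y_2|)^{4-q}.
\]
It follows that $\sum_Q\pi_Qv_Q^+v_Q^\circ\le2\int u\Upsilon$, where
\[
\Upsilon(x)=\sum_j\pi_{Q_j(x)}K_j^2\int_{\mathcal E_j}|y|^{4-q}\one\{|y|\le H_j\}\,dP.
\]

For levels with $K_j\le n$, (\ref{lev}) gives $K_j^2\le n^3\delta^2H_j^{q-4}$. Their contribution to $\Upsilon(x)$ is at most
\[
n^3\delta^2\,\E\int\sum_j\one\{\D_3\text{ accepts }Q_j(x)\}\,\one_{\mathcal E_j}\Big(\frac{|y|}{H_j}\Big)^{4-q}\one\{|y|\le H_j\}\,dP
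\le Cn^2\delta^2\,\E\Gamma\le Cn^2\delta^2.
\]
Indeed, the $H_j$ are geometric and $q<4$, so the integrand is bounded. It also vanishes off the union that defines $\Gamma$.

A level with $K_j>n$ contributes at most $CK_jH_j^{4-q}$. These bounds increase geometrically by (\ref{rough}), and each is at most $Cn^2\delta^2$ by (\ref{lev}). Hence $\Upsilon\le Cn^2\delta^2$, and (\ref{f2}) gives $\|F_2\|_v^2\le Cn\delta^2$. This proves (\ref{noise}), and with (\ref{mean}) it proves (\ref{goal}).

\paragraph{Step 7. Summing over chains.}
Write $\Theta_d$ for the value of $\Theta$ in chain $d$, and put $\bar\Theta=\sum_d\Theta_d$. We may assume $\varepsilon\le1$. For large $\kappa$, (\ref{goal}) and Young's inequality give $\E|T_d-\Theta_d|\le\varepsilon\Theta_d/3+C\delta_d$. Since $T=\sum_dT_d$ and $\sum_d\delta_d\le Cn^{-\lambda}$,
\[
\E|T-\bar\Theta|\le\varepsilon\bar\Theta/3+Cn^{-\lambda}.
\]
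By (\ref{basis}), the inactive levels of chain $d$ contribute at most $C\delta_d$ to $\Delta=\sum_\psi(\int m\psi)^2$. Together with (\ref{theta}), this gives $|\bar\Theta^{1/2}-\Delta^{1/2}|\le Cn^{-\lambda/2}$. Hence $|\bar\Theta-\Delta|\le\varepsilon\Delta/3+Cn^{-\lambda}$, and the proposition follows. \qed

\section{Remaining Proofs}

\paragraph{Proof of Theorem \ref{main}(b) and (c).}
By Proposition \ref{prop} with $\varepsilon=\alpha/4$ and Markov's inequality,
\begin{equation}\label{mk}
\Pr(|T-\Delta|>\Delta/2+t_N)\le\alpha/2.
\end{equation}
The test $\one\{T>t_N\}$ therefore errs with probability at most $\alpha/2$, both when $\Delta=0$ and when $\Delta>4t_N$. Now apply (\ref{equiv}). \qed

\paragraph{Proof of Corollary \ref{cor}.}
Both $\lambda_2$ and $\lambda_3$ increase with $q$. At $q=2$ they equal $(2s+p)/(2s+2p)$ and $\max\{3s/(3s+p),4s/(6s+p)\}$. Comparing these expressions gives parts 1 and 2.

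Next, $\lambda_2\ge\lambda_1$ if and only if $p/s\ge8/q-2$. Also, $\lambda_3\ge\lambda_1$ if and only if $q\ge4$ or $p/s\le6(2-q')$. This gives part 3 and the interval in part 4. For $2\le q<4$, that interval is nonempty if and only if $4q^2-11q+4\ge0$. \qed

\paragraph{Proof of Theorem \ref{ci}.}
Outside the event in (\ref{mk}) we have $\Delta\le2(T+t_N)$, so coverage follows from (\ref{equiv}). The bound on the expected length follows from Proposition \ref{prop} and (\ref{equiv}).

Conversely, let $\mathcal I$ be honest, and take $\rho=cN^{-\lambda}$ from Theorem \ref{main}(a). The test that rejects when $\mathcal I$ meets $[\rho,\infty)$ has type II error at most $\alpha$ on $\{r^2\ge\rho\}$. So the supremum of its type I error is at least $1-2\alpha$. Over null laws, the supremum of the probability that $\mathcal I$ contains both $0$ and a point of $[\rho,\infty)$ is then at least $1-3\alpha$. The supremum of the expected length is at least $(1-3\alpha)\rho$. \qed

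\end{document}
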